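\documentclass[11pt,a4paper]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\title[Optimal prior conditions for diffusions]{Optimal conditions on the prior in the Bayesian inference of discretely observed diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which tail conditions on the prior make the Bayesian inference of H\"older drift and diffusion coefficients from discrete observations well-posed. Croix, Dashti and Kiss proved well-posedness on an interval under an exponential moment condition that excludes Gaussian priors. We replace it by one explicit polynomial moment, in every dimension. We show that this is the weakest sufficient condition that can be expressed through the H\"older norms and the ellipticity constant. For $n$ observations of a scalar time-homogeneous diffusion, the critical order of the moment is $n-1$. On an interval we also obtain a modulus of continuity in the data, and we square the known error bound for approximations of the posterior. The results are applied to Birth-and-Death processes with Gaussian priors.
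\end{abstract}
\maketitle

{\small
\noindent{\it Key words.} Bayesian inference, well-posedness, diffusion processes, transition densities, Gaussian priors

\noindent{\it AMS subject classifications.} 62G05, 62F15, 60J60, 35K08, 35K20}

\section{Introduction}

Many quantities that evolve under the influence of noise are modelled by a stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=b(X_t,t)\,dt+\sqrt{a(X_t,t)}\,dW_t
\end{equation}
in a bounded region, with absorption or reflection at the boundary. The coefficients often have to be learned from the positions $y=(y_1,\dots,y_n)$ of one trajectory at times $s=(s_1,\dots,s_n)$. The likelihood of such data is
\begin{equation}\label{lik}
\cL^{y,s}(a,b)=\prod_{i=1}^{n-1}p^{a,b}(y_{i+1},s_{i+1};y_i,s_i).
\end{equation}
Here $p^{a,b}(x,t;\xi,\tau)$ is the density of $X_t$ at $x$ given $X_\tau=\xi$, that is, the Green function of the Kolmogorov equations for $\cA=\frac12a:\nabla^2+b\cdot\nabla$. The likelihood is an unbounded function of $(a,b)$. A condition on the tails of the prior is therefore needed for well-posedness in the sense of \cite{Stuart,Latz}, which asks that the posterior exist for every $y$ and depend continuously on it.

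Most of the theory for low frequency data concerns the limit $n\to\infty$. Minimax rates for both coefficients were found in \cite{GHR}, and contraction rates for priors with bounded support in \cite{NS}. Gaussian priors are used in \cite{Nickl,GW}, for generators in divergence form whose diffusivity has a known lower bound. For fixed data and general $\alpha$-H\"older coefficients on $[0,1]$, Croix, Dashti and Kiss \cite[Theorem 2.1]{CDK} proved well-posedness for priors $\mu_0$ such that
\begin{equation}\label{old}
\E^{\mu_0}\Big[\exp\big(Cm_a^{1-q}\|(a,b)\|_{0,\alpha}^q\big)\Big]<\infty,\qquad q>2/\alpha,
\end{equation}
where $m_a=\min a$. They point out that \eqref{old} rules out Gaussian priors and may not be sharp. We know of no later improvement. The available Gaussian bounds and stability estimates for transition densities \cite{Friedman,KKM,CM,MPZ,DKL} do not identify the optimal dependence of their constants on the coefficients. Sharp bounds are known in special cases, such as $a=1$ with a bounded drift \cite{QZ}.

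In this paper, we find up to constants the largest value of the likelihood when $m_a$, $\|a\|_{0,\alpha}$ and $\|b\|_{0,\alpha}$ are constrained, for any data and in any dimension. This gives the optimal replacement for \eqref{old}. For the upper bound we do not freeze the coefficients at a point, as the parametrix method does. We mollify them at the parabolic scale and control the resulting solution by its Fisher information. The size of $a$ then plays no role, as in the estimates of Krylov and Priola \cite{KP} for coefficients that depend only on time. For the lower bound we construct coefficients that steer the process towards each observation in turn. That time-dependent coefficients can concentrate a diffusion is known from \cite{FK}. On an interval, time-independent coefficients are less effective at this, and we find the critical moment for them too.

We then return to the Birth-and-Death model of \cite{CDK}. There our results cover Gaussian series priors of any positive H\"older regularity, and they more than double the exponent in the truncation error.

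\section{Main results and assumptions}\label{s:main}

Let $\cO\subset\R^d$ be a bounded connected open set with smooth boundary, and fix $T>0$ and $\alpha\in(0,1]$. For a continuous function $f$ on $\overline\cO\times[0,T]$ put
\[
\|f\|_{0,\alpha}=\sup_{t}\Big(\|f(\cdot,t)\|_\infty+\sup_{x\ne\xi}\frac{|f(x,t)-f(\xi,t)|}{|x-\xi|^\alpha}\Big),
\]
with the operator norm for matrices. Let $\Lambda_\alpha$ be the set of pairs $u=(a,b)$ of continuous functions of finite norm such that $b$ is vector valued, $a$ is a symmetric matrix, and the minimum $m_a$ of the smallest eigenvalue of $a$ is positive. It carries the Borel $\sigma$-algebra of the uniform norm. The process $X$ solves \eqref{sde} and is either absorbed or normally reflected on $\partial\cO$. It is unique in law and strong Markov \cite{SV71,SV79}. We write $p^{a,b}$ for the continuous version of its transition density in $\cO$, constructed in Proposition \ref{p:green}. The number $n\ge2$ and the times $0\le s_1<\dots<s_n\le T$ are fixed, and $\Delta=\min_i(s_{i+1}-s_i)$.

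For $0<m\le1$ and $A,B\ge1$ define
\[
\kappa=\Big(\frac Am\Big)^{\frac1\alpha}+\Big(\frac Bm\Big)^{\frac1{1+\alpha}},\qquad R=\frac{A+B}m .
\]
Any function of $(m,A,B)$ is regarded as a function on $\Lambda_\alpha$ through
\[
m=1\wedge m_a,\qquad A=1\vee\|a\|_{0,\alpha},\qquad B=1\vee\|b\|_{0,\alpha}.
\]
The Hellinger distance $d_{\rm H}$ is the $L^2$ distance between square roots of densities.

\begin{thm}[Well-posedness]\label{t:main}
Let $\mu_0$ be a probability measure on $\Lambda_\alpha$ with
\begin{equation}\label{new}
\E^{\mu_0}\big[\kappa^{d(n-1)}\big]<\infty .
\end{equation}
Then $\cZ(y,s):=\int\cL^{y,s}d\mu_0\in(0,\infty)$ for every $y\in\cO^n$. The posterior measure, given by
\[
\frac{d\mu^{y,s}}{d\mu_0}(a,b)=\frac{\cL^{y,s}(a,b)}{\cZ(y,s)},
\]
is a continuous function of $y\in\cO^n$ for $d_{\rm H}$.
\end{thm}

The next result shows that \eqref{new} cannot be weakened, whatever the data.

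\begin{thm}[Optimality]\label{t:opt}
Fix $y\in\cO^n$.
\begin{itemize}
\item[i.] There are $c,C>0$ such that for all $0<m\le1$ and $A,B\ge1$,
\[
c\,\kappa^{d(n-1)}\le\sup\big\{\cL^{y,s}(a,b):m_a\ge m,\ \|a\|_{0,\alpha}\le A,\ \|b\|_{0,\alpha}\le B\big\}\le C\kappa^{d(n-1)}.
\]
\item[ii.] Let $\Phi(m,A,B)\ge1$ be a Borel function, nonincreasing in $m$ and nondecreasing in $A$ and $B$. Then $\cZ(y,s)<\infty$ for all priors with $\E^{\mu_0}[\Phi]<\infty$ if and only if $\Phi\ge c\,\kappa^{d(n-1)}$ for some $c>0$.
\end{itemize}
\end{thm}

In terms of $R$ alone, the critical moment thus has order $d(n-1)/\alpha$. For scalar time-homogeneous diffusions the factor $1/\alpha$ disappears, and so do the H\"older seminorms.

\begin{thm}[Time-independent coefficients]\label{t:hom}
Let $\cO=(0,1)$ and consider priors carried by time-independent coefficients. The conclusions of Theorem \ref{t:main} hold if, for every compact $K\subset(0,1)$,
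\begin{equation}\label{hom}
\E^{\mu_0}\bigg[\Big(\frac{1+\|a\|_\infty+\|b\|_\infty}{\min_Ka}\Big)^{n-1}\bigg]<\infty .
\end{equation}
In particular they hold if $\E^{\mu_0}[R^{n-1}]<\infty$. Conversely, for every $0<r<n-1$ and $y\in(0,1)^n$ there is such a prior with $\E^{\mu_0}[R^r]<\infty$ and $\cZ(y,s)=\infty$.
\end{thm}

A moment of higher order gives quantitative stability. Let $\omega_f(z)$ be the supremum of $|f(x,t)-f(\xi,t)|$ over all $t$ and $|x-\xi|\le z$, and put
\[
\|(a,b)\|_*=\|a\|_\infty+\|b\|_\infty+\int_0^1\omega_a(z)\frac{dz}z .
\]
This norm is weaker than every H\"older norm.

\begin{thm}[Stability and approximation]\label{t:stab}
Let $\cO=(0,1)$. There is a finite $r_0=r_0(\alpha,n)$ such that the following holds whenever $\E^{\mu_0}[R^{r_0}]<\infty$.
\begin{itemize}
\item[i.] For every compact $K\subset(0,1)$ there is $C$ such that for all $y\neq y'$ in $K^n$,
\[
d_{\rm H}(\mu^{y,s},\mu^{y',s})\le C|y-y'|^\alpha\log\big(2+|y-y'|^{-1}\big).
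\]
\item[ii.] Let $y\in(0,1)^n$ and let $u\mapsto u_k$ be measurable maps of $\Lambda_\alpha$ into itself with
\begin{equation}\label{appr}
\E^{\mu_0}\big[(R(u)+R(u_k))^{r_0}\|u-u_k\|_*^2\big]\le\psi(k)^2<\infty .
\end{equation}
Then the probability measures $\mu_k^{y,s}(du)\propto\cL^{y,s}(u_k)\mu_0(du)$ are well defined, and $d_{\rm H}(\mu^{y,s},\mu_k^{y,s})\le C\psi(k)$ for all $k$.
\end{itemize}
\end{thm}

\begin{rem}
With the normalisation $m_a\le1\le\|a\|_{0,\alpha},\|b\|_{0,\alpha}$ of \cite[Section 4.1]{CDK}, condition \eqref{old} gives $R$ an exponential moment, so it implies \eqref{new}. If \eqref{old} holds with $C$ large enough, the hypotheses of \cite[Theorem 2.2]{CDK} imply \eqref{appr} with a multiple of the same $\psi$. The bound obtained there is $C\sqrt{\psi(k)}$.

If $b$ and $\log a$ are Gaussian processes with almost surely finite norms $\|\cdot\|_{0,\alpha}$, then $R\le C(1+\|b\|_{0,\alpha})\exp(C\|\log a\|_{0,\alpha})$ has all moments by Fernique's theorem. Such priors are covered for every $n$.
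\end{rem}

\begin{rem}
Our norm imposes no modulus of continuity in time. The seminorm printed in \cite{CDK} compares values at different times and, read literally, is finite only for time-independent functions. On that reading the optimal order is the one in Theorem \ref{t:hom}. We do not determine the optimal order for time-independent coefficients when $d\ge2$, and we have not optimised $r_0$.
\end{rem}

\begin{rem}
When $\cZ(y,s)=\infty$, no choice of a posterior at $y$ restores continuity. If $y^j\to y$ and $\cZ(y^j,s)<\infty$, Fatou's lemma gives $\cZ(y^j,s)\to\infty$. Proposition \ref{p:green} then shows that $\mu^{y^j,s}(\kappa\le r)\to0$ for every $r$.
\end{rem}

\section{Application to Birth-and-Death processes}

A Birth-and-Death (BD) process in a population of size $N$, with rescaled birth rate $U$ and death rate $\gamma x$, $\gamma>0$, is approximated by \eqref{sde} on $[0,1]$ with
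\[
a(x)=\frac{U(x)+\gamma x}N,\qquad b(x)=U(x)-\gamma x .
\]
As in \cite[Section 3]{CDK}, only $U$ is unknown. The prior proposed there, and its truncations, are
\begin{equation}\label{series}
U=g(f)(1-e^{x-1}),\qquad U_k=g(P_kf)(1-e^{x-1}),\qquad f=\sum_{i\ge0}\gamma_i\eta_if_i .
\end{equation}
Here $(f_i)$ is the trigonometric basis, $P_k$ keeps the terms with $i\le k$, the $\eta_i$ are independent and identically distributed, and $0<\gamma_i\le C(1+i)^{-\theta}$. The function $g$ is smooth and strictly increasing, with $g(z)=1/(2-z)$ for $z\le0$ and $g(z)=z$ for $z\ge1$.

\begin{prop}\label{p:bd}
\begin{itemize}
\item[i.] Consider a prior on $\{U\in C^{0,\alpha}:U\ge0,\ U(0)>0\}$ with $\E\|U\|_\infty^{n-1}<\infty$. Then the posterior $\nu^{y,s}$ exists for all $y\in(0,1)^n$ and is continuous in $y$ for $d_{\rm H}$.
\item[ii.] This applies to \eqref{series} if $\theta>1/2$ and the $\eta_i$ are centred with all moments finite, for instance Gaussian or Laplace. In that case the posterior $\nu_k^{y,s}$ obtained by putting $U_k$ in the likelihood satisfies, for every $\epsilon>0$ and $k\ge1$,
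\[
d_{\rm H}(\nu^{y,s},\nu_k^{y,s})\le C_\epsilon\,k^{\frac12-\theta+\epsilon}.
\]
\end{itemize}
\end{prop}

By comparison, \cite[Propositions 3.3 and 3.5]{CDK} need $\eta_i$ with density proportional to $e^{-|z|^\beta}$, and their conditions force $\beta>3$ and $\theta>2$. The rate stated there is slower than $k^{1-\theta/2}$.

\section{Proofs}

We first bound the Green function (Subsection \ref{s:green}) and then prove the results in the order in which they were stated. The constants $c,C$ may change between occurrences.

We use the following fact \cite[Theorem 1.2]{MPZ}. Let $a,b$ be bounded and measurable on $\R^d\times[0,T]$, with $a$ uniformly elliptic and H\"older in $x$ uniformly in $t$. Then \eqref{sde} has a transition density $\Gamma$, continuous in $(x,\xi)$, and
\begin{equation}\label{gauss}
C^{-1}e^{-C|x-\xi|^2/(t-\tau)}\le(t-\tau)^{d/2}\,\Gamma(x,t;\xi,\tau)\le Ce^{-|x-\xi|^2/(C(t-\tau))}.
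\end{equation}
Summing over translates gives the same statement on a flat torus. The constant in \eqref{gauss} depends on the coefficients, and it will never enter our quantitative bounds.

\subsection{Green functions of parabolic equations}\label{s:green}

\subsubsection{A bound on the torus}

We write $[f]_\alpha$ for the supremum over time of the spatial H\"older seminorm.

\begin{prop}\label{p:torus}
There are $\epsilon,C>0$, depending only on $d$ and $\alpha$, with the following property. Let $\ell,m>0$, and let $a,b$ be continuous coefficients on a cubic flat torus of side at least $\ell$, with
\[
a\ge m\,\Id,\qquad[a]_\alpha\ell^\alpha+[b]_\alpha\ell^{1+\alpha}\le\epsilon m .
\]
Then $\Gamma(x,t;\xi,\tau)\le C(m(t-\tau))^{-d/2}$ whenever $0<t-\tau\le\ell^2/m$.
\end{prop}

\begin{proof}
Rescaling space by $\ell$ and time by $\ell^2/m$, we may assume $\ell=m=1$. We take $\epsilon\le1$, and all constants depend only on $d$ and $\alpha$. Fix $x,t,\xi,\tau$, put $h=(t-\tau)/2$ and let $0<\eta<h$. Let $G_\sigma$ be the periodised $N(0,\sigma\Id)$ density. For $\sigma\in[\eta,h+\eta]\subset(0,1]$ define
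\[
\tilde a(\cdot,\sigma)=G_\sigma*a(\cdot,t+\eta-\sigma),\qquad\tilde b(\cdot,\sigma)=G_\sigma*b(\cdot,t+\eta-\sigma).
\]
Then $\tilde a\ge\Id$. At corresponding times, and for $k=1,2$,
\begin{equation}\label{moll}
|a-\tilde a|+|b-\tilde b|\le C\epsilon\sigma^{\alpha/2},\qquad|\nabla^k\tilde a|+|\nabla^k\tilde b|\le C\sigma^{(\alpha-k)/2}.
\end{equation}
Let $\tilde\cA=\frac12\tilde a:\nabla^2+\tilde b\cdot\nabla$, and let $\phi$ solve $\partial_\sigma\phi=\tilde\cA\phi$ with $\phi(\cdot,\eta)=G_\eta(\cdot-x)$. It is positive and smooth in space, and its spatial derivatives are $C^1$ in $\sigma$.

\emph{Step 1: estimates for $\phi$.} For smooth $f$ we have $\int\tilde\cA f=\int\tilde cf$, where $\tilde c=\frac12\sum\partial_{ij}\tilde a_{ij}-\operatorname{div}\tilde b$. By \eqref{moll}, $|\tilde c|\le C\sigma^{\alpha/2-1}$, which is integrable. Gronwall's lemma gives $\int\phi\le C$. Put
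\[
w=\log\phi,\qquad I=\int\phi|\nabla w|^2,\qquad J=\int\phi\sum_{i,j}(\partial_{ij}w)^2 .
\]
By Lemma \ref{l:fisher}, $I^2\le CJ$ and $\int|\nabla^2\phi|^2/\phi\le CJ$. Differentiating the equation and applying the chain rule to $\sum_k(\partial_k\phi)^2/\phi$ gives
\[
(\partial_\sigma-\tilde\cA)(\phi|\nabla w|^2)=-\phi\sum_k\langle\tilde a\nabla\partial_kw,\nabla\partial_kw\rangle+\sum_k\partial_kw\,\big(\partial_k\tilde a:\nabla^2\phi+2\partial_k\tilde b\cdot\nabla\phi\big).
\]
We integrate, and use \eqref{moll} with the inequalities of Cauchy--Schwarz and Young:
\[
I'\le-J+C\sigma^{(\alpha-1)/2}\big(\sqrt{IJ}+I\big)+C\sigma^{\alpha/2-1}I\le-\tfrac12J+C_0\sigma^{\alpha/2-1}I .
\]
So $\hat I=I\exp(-2C_0\sigma^{\alpha/2}/\alpha)$ satisfies $\hat I'\le-cJ\le-c'\hat I^2$. Periodisation does not increase Fisher information, by Cauchy--Schwarz, so $I(\eta)\le d/\eta$. It follows that
\[
I(\sigma)+\int_\sigma^{h+\eta}J\le C/\sigma .
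\]
Now $\|\nabla\phi\|_1\le C\sqrt I$ and $\|\nabla^2\phi\|_1\le C\sqrt J$. The integral of these norms over $[2^j\eta,2^{j+1}\eta]\cap[\eta,h+\eta]$ is therefore at most $C$. Summing over $j\geq0$,
\begin{equation}\label{err}
\int_\eta^{h+\eta}\sigma^{\alpha/2}\big(\|\nabla\phi\|_1+\|\nabla^2\phi\|_1\big)d\sigma\le C .
\end{equation}
Since the side of the torus is at least one, Sobolev's inequality also gives
\begin{equation}\label{sob}
\|\phi(\cdot,h+\eta)\|_{d/(d-1)}\le C(\|\nabla\phi\|_1+\|\phi\|_1)\le Ch^{-1/2},
\end{equation}
where the norm is the uniform one if $d=1$.

\emph{Step 2: comparison.} Let $v_r=\Gamma(\cdot,r;\xi,\tau)$ and
\[
S=\sup_{0<r-\tau\le1}(r-\tau)^{d/2}\|v_r\|_\infty,
\]
which is finite by \eqref{gauss}. It\^o's formula for $\phi(X_r,t+\eta-r)$ gives
\[
\int v_t\,G_\eta(\cdot-x)=\int v_{t-h}\,\phi(\cdot,h+\eta)+\int_{t-h}^t\int v_r\,(\cA-\tilde\cA)\phi(\cdot,t+\eta-r)\,dr .
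\]
As $\|v_{t-h}\|_d\le\|v_{t-h}\|_\infty^{1-1/d}$, the first term on the right is at most $Ch^{-d/2}S^{1-1/d}$ by \eqref{sob}. The second is at most $C\epsilon h^{-d/2}S$ by \eqref{moll} and \eqref{err}. Let $\eta\to0$ and take the supremum over $x$ and $t$. We get $S\le CS^{1-1/d}+C\epsilon S$, and so $S\le C$ if $\epsilon$ is small enough.
\end{proof}

\subsubsection{Bounded domains}

In the time $\ell^2/m$ the process is unlikely to travel far. This lets us pass from the torus to $\cO$ without any analysis at the boundary.

\begin{prop}\label{p:green}
For $(a,b)\in\Lambda_\alpha$, $\tau<t$ and $X_\tau=\xi\in\overline\cO$, the law of $X_t$ has a continuous density $p^{a,b}(\cdot,t;\xi,\tau)$ in $\cO$. It is positive and jointly continuous in $(x,\xi)\in\cO^2$, and measurable in $(a,b)$. For every compact $K\subset\cO$ there is $C=C(K,\cO,\alpha,\Delta)$ such that
\[
p^{a,b}(x,t;\xi,\tau)\le C\kappa^d\qquad\text{for }x\in K,\ \xi\in\overline\cO,\ t-\tau\ge\Delta .
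\]
\end{prop}

\begin{proof}
Fix a point of $\cO$. Let $Q(r)$ be the open cube of half-side $r$ around it, and choose $\delta\le1$ with $\overline{Q(4\delta)}\subset\cO$. Extend each entry of $a$ and $b$ from $\overline{Q(4\delta)}$ to a torus of side $16\delta$ by even reflections. This preserves the ellipticity, uniform and H\"older bounds. Let $Y$ be the resulting diffusion and $\Gamma$ its density. Until they leave $Q(4\delta)$, the processes $X$ and $Y$ have the same law.

Put $\ell=c_0/\kappa$ and $h=\ell^2/m$, where $c_0=c_0(d,\alpha,\delta)$ is small. Then Proposition \ref{p:torus} applies. Since $A/m$ and $B/m$ are at most $\kappa^2$, we also have $Ah,Bh\le c_0^2$. By Doob's inequality, from any starting point and time and for all $j\ge0$,
\begin{equation}\label{move}
\PP\big(Y\text{ moves by }2^{-j}\delta\text{ within time }4^{-j}h\big)\le Cc_0^2\delta^{-2}\le2^{-d}.
\end{equation}

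\emph{Step 1: a bound off the diagonal.} Let $S_j$ be the supremum of $\Gamma(x,t;z,r)$ over $x\in Q(\delta)$, $z\notin Q(2\delta+2^{-j}\delta)$ and $0<t-r\le4^{-j}h$. If $t-r>4^{-j-1}h$ we use Proposition \ref{p:torus}. Otherwise we use \eqref{move} and the strong Markov property at the time when $Y$ reaches $\partial Q(2\delta+2^{-j-1}\delta)$. This gives
\[
S_j\le\max\big(C2^{jd}\ell^{-d},\,2^{-d}S_{j+1}\big).
\]
The sequence $(S_j)$ is bounded by \eqref{gauss}, so iteration yields $S_0\le C\ell^{-d}$.

\emph{Step 2: existence and upper bound.} Let $H$ be the exit time of $Y$ from $Q(4\delta)$. The process killed at $H$ has density
\begin{equation}\label{hunt}
\Gamma_0(x,t;z,r)=\Gamma(x,t;z,r)-\E_{z,r}[\Gamma(x,t;Y_H,H);H<t],
\end{equation}
which is continuous in $x\in Q(\delta)$. Suppose that $t-\tau\le h$. Let $H_1\ge\tau$ be the first time $X$ is in $\overline{Q(3\delta)}$. Let $H_{j+1}$ be the first time it is there again after the first exit from $Q(4\delta)$ that follows $H_j$. By \eqref{move}, $\PP(H_j<t)\le2^{1-j}$. By the strong Markov property, $X_t$ has on $Q(\delta)$ the density
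\[
p(x,t;\xi,\tau)=\sum_{j\ge1}\E_{\xi,\tau}\big[\Gamma_0(x,t;X_{H_j},H_j);H_j<t\big].
\]
Either $H_j=\tau$ or $X_{H_j}\in\partial Q(3\delta)$. By Proposition \ref{p:torus} and Step 1, each integrand is at most $C(m(t-\tau))^{-d/2}$. Hence $p$ obeys a bound of the same form, and it is continuous in $x$. If $t-\tau>h$, we condition on $X_{t-h}$. In all cases we obtain a continuous density with
\[
p(x,t;\xi,\tau)\le C\big(\kappa+(m(t-\tau))^{-1/2}\big)^d,\qquad x\in Q(\delta).
\]
As $m^{-1/2}\le\kappa$, covering $K$ by finitely many cubes proves the stated bound.

\emph{Step 3: the qualitative properties.} Let $\xi\in Q(\delta)$ and $x\in K$. By the Markov property and Step 2, as $\eta\to0$,
\[
\int_{Q(4\delta)}p(x,t;z,\tau+\eta)\,\Gamma(z,\tau+\eta;\xi,\tau)\,dz\longrightarrow p(x,t;\xi,\tau)
\]
uniformly in $(x,\xi)$. Indeed, the error is at most a constant times $\PP_{\xi,\tau}(H\le\tau+\eta)$. The integral is continuous in $(x,\xi)$, and so is $p$.

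By \eqref{gauss} and \eqref{hunt}, $p\ge\Gamma_0>0$ when $x,\xi\in Q(\delta)$, $|x-\xi|^2\le t-\tau$ and $t-\tau$ is small enough. Join two arbitrary points of $\cO$ by a Lipschitz path, cover it by finitely many such cubes, and cut it into $k$ steps of duration $(t-\tau)/k$ and length $O(1/k)$. For large $k$, the Chapman--Kolmogorov equation gives $p>0$.

Finally, consider the set of pairs $(u,\PP)$ such that $\PP$ solves the stopped martingale problem, or the submartingale problem, with coefficients $u$ and starting point $(\xi,\tau)$. It is defined by countably many Borel conditions. By existence and uniqueness it is the graph of a map, which is therefore Borel \cite[Theorem 14.12]{Kechris}. Thus $p^{a,b}(x,t;\xi,\tau)$, being the limit of $\E f_k(X_t)$ for an approximate identity $(f_k)$ at $x$, is measurable.
\end{proof}

\subsection{Proofs of the well-posedness and of its optimality}

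\begin{proof}[Proof of Theorem \ref{t:main}]
By Proposition \ref{p:green}, $\cL^{y,s}$ is measurable, positive, continuous in $y$, and at most $C\kappa^{d(n-1)}$ for $y\in K^n$. Hence $0<\cZ(y,s)<\infty$. We conclude as in \cite{Latz,CDK}. By dominated convergence, $y\mapsto\sqrt{\cL^{y,s}}$ is continuous with values in $L^2(\mu_0)$. It remains to normalise, using
\begin{equation}\label{norm}
\Big\|\frac f{\|f\|}-\frac{f'}{\|f'\|}\Big\|\le\frac{2\|f-f'\|}{\|f\|},
\end{equation}
which holds for nonzero elements of any normed space.
\end{proof}

The lower bound rests on a scalar construction. Time runs over $[-\sigma_1,0]$, and the coefficients are functions of the position $z\in\R$ and the remaining time $\sigma$. There are two cases:
\begin{align*}
\text{(a)}\quad&\nu=1/(2-\alpha),&&\mathsf a=1+\chi(\sigma)(|z|-\sqrt\sigma)_+^\alpha,&&\mathsf b=0;\\
\text{(b)}\quad&\nu=1,&&\mathsf a=1,&&\mathsf b=-\chi(\sigma)\operatorname{sgn}(z)(|z|\wedge1).
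\end{align*}
The drift in (b) is a continuous form of the extremal drift of \cite{QZ}. Put $L(\sigma)=(\sigma/4)^\nu$.

\begin{lem}\label{l:funnel}
There are $\sigma_*,c>0$, depending only on $\alpha$, such that the following holds in both cases. For every $\sigma_1\ge\sigma_*$ there is a continuous $\chi:\R\to[0,1]$, supported in $(0,\sigma_1)$, for which the diffusion with coefficients $(\mathsf a,\mathsf b)$, started from any $|z|\le L(\sigma_1)/2$ and killed at $\pm L(\sigma_1)$, has at time $0$ a density at least $c$ on $[-1,1]$.
\end{lem}

\begin{proof}
Since $\nu>1/2$, we can fix $\sigma_0\ge1$ such that $L(\sigma)\ge2\sqrt\sigma$ for $\sigma\ge\sigma_0$ and $\int_{\sigma_0}^\infty5(\sqrt\sigma L)^{-1}d\sigma\le1/16$. Define $\sigma_*$ by $L(\sigma_*)=2L(\sigma_0)$. Let $\langle z\rangle=|z|$ if $|z|\ge\sqrt\sigma$, and $\langle z\rangle=(z^2+\sigma)/(2\sqrt\sigma)$ otherwise. For $\sigma\ge\sigma_0$ and $|z|\le L(\sigma)$ put
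\[
V(z,\sigma)=\big(1-\langle z\rangle/L\big)^2 .
\]
This function takes values in $[0,1]$, vanishes for $|z|=L$, and is at least $1/4$ for $|z|\le L/2$. Its first derivatives are locally Lipschitz. As $\partial_\sigma\langle z\rangle\ge0$ and $\nu\le1$,
\[
\partial_\sigma V\le2\Big(1-\frac{\langle z\rangle}L\Big)\frac{\langle z\rangle}{\sigma L}.
\]
We claim that, wherever $\chi=1$,
\begin{equation}\label{subsol}
-\partial_\sigma V+\tfrac12\mathsf a\,\partial_z^2V+\mathsf b\,\partial_zV\ge-\frac5{\sqrt\sigma L}\quad\text{almost everywhere}.
\end{equation}
Suppose that $|z|<2\sqrt\sigma$. Then $\partial_\sigma V\le4/(\sqrt\sigma L)$ and $\mathsf b\,\partial_zV\ge0$. The derivative $\partial_z^2V$ can be negative only for $|z|<\sqrt\sigma$. There $\mathsf a=1$ and $\partial_z^2V\ge-2/(\sqrt\sigma L)$, so \eqref{subsol} holds.

Suppose that $2\sqrt\sigma\le|z|<L$, so that $\partial_z^2V=2/L^2$. In case (a), $\mathsf a\ge\frac12|z|L^{\alpha-1}$ and $L^{2-\alpha}=\sigma/4$, whence $\frac12\mathsf a\,\partial_z^2V\ge2|z|/(\sigma L)\ge\partial_\sigma V$. In case (b), $1\le|z|\le\sigma$, whence $\mathsf b\,\partial_zV=2(1-|z|/L)/L\ge\partial_\sigma V$. This proves \eqref{subsol}.

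Take $\chi$ supported in $(\sigma_0,\sigma_1)$ and equal to one there except on a set of measure $\eta$. On that set the left side of \eqref{subsol} is at least $-C(\sigma_1)$, and we choose $\eta$ with $C(\sigma_1)\eta\le1/16$. We apply the generalised It\^o formula \cite[Section 2.10]{Krylov} to $V$, stopping when $|z|=L(\sigma)$. It shows that the process satisfies $|z|<L(\sigma)$ until $\sigma=\sigma_0$ with probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$. From then on it is a Brownian motion started in $[-L(\sigma_0),L(\sigma_0)]$. Even if it is killed at $\pm2L(\sigma_0)$, its density after time $\sigma_0$ is bounded below on $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:opt}]
The upper bound in (i) follows from Proposition \ref{p:green}. For the lower bound we may assume that $\kappa$ is large, since $(\Id,0)$ is always admissible and has positive likelihood. We use case (a) if $(A/m)^{1/\alpha}\ge\kappa/2$. Otherwise $(B/m)^{1/(1+\alpha)}\ge\kappa/2$, and we use case (b).

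Let $\ell=C_1/\kappa$, where $C_1=C_1(\cO,\alpha)\ge1$ is fixed below. Choose $\delta\le1$ such that $4C_1\delta\le\Delta/2$ and the closed cubes of half-side $\delta$ around the $y_i$ lie in $\cO$. Define $\sigma_1$ by $L(\sigma_1)=\delta/\ell$. For large $\kappa$ we have $\ell\le1$ and $\sigma_1\ge\sigma_*$. Since $\kappa^\alpha\ge1/m$,
\[
h:=\ell^2\sigma_1/m\le4\delta\ell^\alpha/m\le4C_1\delta\le\Delta/2 .
\]
Let $\lambda:[0,T]\to[m,m\vee\frac12]$ be continuous, equal to $m$ outside the first halves of the intervals $[s_i,s_{i+1}]$, and with integral at least $\Delta/8$ over each first half. For $t\in[s_i,s_{i+1}]$ put $\sigma=\ell^{-2}\int_t^{s_{i+1}}\lambda$ and $z=(x-y_{i+1})/\ell$, and define
\[
a(x,t)=\lambda(t)\operatorname{diag}\big(\mathsf a(z_k,\sigma)\big)_{k\le d},\qquad b(x,t)=\frac{\lambda(t)}\ell\big(\mathsf b(z_k,\sigma)\big)_{k\le d}.
\]
Outside $[s_1,s_n]$ let $(a,b)=(m\,\Id,0)$. These coefficients are continuous, and $m_a\ge m$. They equal $(\lambda\Id,0)$ except on the intervals $(s_{i+1}-h,s_{i+1})$, where $\lambda=m$. On these intervals, in case (a), the H\"older norm of $a$ is at most $Cm\ell^{-\alpha}\le C(2/C_1)^\alpha A$. In case (b), that of $b$ is at most $Cm\ell^{-1-\alpha}\le C(2/C_1)^{1+\alpha}B$. Here $C$ depends only on $\cO$, so $(a,b)$ is admissible if $C_1$ is large enough.

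Between times $s_i$ and $s_{i+1}-h$, the process is an absorbed or reflected Brownian motion run for a time in $[\Delta/8,T]$. Starting from $y_i$, it ends in the cube of half-side $\delta/2$ around $y_{i+1}$ with probability at least $c$. After that, and until it leaves the cube of half-side $\delta$, its rescaled coordinates evolve as independent copies of the diffusion in Lemma \ref{l:funnel}. So the density of $X_{s_{i+1}}$ is at least $c\ell^{-d}$ near $y_{i+1}$. By continuity, each factor in \eqref{lik} is at least $c\kappa^d$. This proves (i).

In (ii), sufficiency follows from Theorem \ref{t:main}. Suppose that the inequality fails for every $c$. Then there are triples $(m_j,A_j,B_j)$ at which $\Phi$ and $\kappa$ take values with $\Phi_j\le2^{-j}\kappa_j^{d(n-1)}$. By (i) and monotonicity, there are $u_j\in\Lambda_\alpha$ with $\Phi(u_j)\le\Phi_j$ and $\cL^{y,s}(u_j)\ge c2^j\Phi_j$. The prior proportional to $\sum_j2^{-j}\Phi_j^{-1}\delta_{u_j}$ has $\E^{\mu_0}[\Phi]<\infty$ and $\cZ(y,s)=\infty$.
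\end{proof}

\subsection{Time-independent coefficients}

Let $\cO=(0,1)$, let $a,b$ be independent of time, and put $\Psi(x)=2\int_0^xb/a$ and $\rho=e^\Psi/a$. Then $\cA f=(e^\Psi f')'/(2\rho)$ is a regular Sturm--Liouville operator with Dirichlet or Neumann conditions. Let $\lambda_k\ge0$ be the eigenvalues of $-\cA$ and $e_k$ its eigenfunctions, normalised in $L^2(\rho\,dx)$. We have
\[
p^{a,b}(x,\tau+t;\xi,\tau)=q_t(\xi,x)\rho(x),\qquad q_t(\xi,x)=\sum_ke^{-\lambda_kt}e_k(\xi)e_k(x).
\]
In particular $q_t$ is symmetric and $q_t(\xi,x)^2\le q_t(\xi,\xi)q_t(x,x)$.

\begin{prop}\label{p:hom}
Let $M=\|a\|_\infty\vee\|b\|_\infty$. For all $x,\xi\in(0,1)$ and $t>0$,
\[
p^{a,b}(x,\tau+t;\xi,\tau)\le\frac{e^3(2M+1/t)}{a(x)} .
\]
\end{prop}

\begin{proof}
We have to bound $e^{\Psi(x)}q_t(\xi,x)$. Write $D(\xi,x)=|\int_\xi^x1/a|$, and note that $|\Psi(\xi)-\Psi(x)|\le2$ if $D(\xi,x)\le1/M$.

On the diagonal we use the resistance argument of \cite{BCK}. The function $f=q_t(x,\cdot)$ satisfies $\int f\rho\le1$ and
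\[
\int e^\Psi(f')^2=2\sum_k\lambda_ke^{-2\lambda_kt}e_k(x)^2\le f(x)/t .
\]
Since $\int_0^11/a\ge1/M$, there is an interval $E\ni x$ with $\int_E1/a=1/M$. Then $\inf_Ef\le e^{2-\Psi(x)}M$, and
\[
f(x)\le\inf_Ef+\int_E|f'|\le e^{2-\Psi(x)}M+\big(e^{2-\Psi(x)}f(x)/t\big)^{1/2}.
\]
Hence $e^{\Psi(x)}q_t(x,x)\le e^2(2M+1/t)$. By Cauchy--Schwarz, this proves the proposition when $D(\xi,x)\le1/M$.

Next we show that, for all $t>0$ and $z,x\in(0,1)$,
\begin{equation}\label{offd}
q_t(z,x)\,\Big|\int_z^x\rho\,\Big|\le1 .
\end{equation}
By symmetry and Cauchy--Schwarz we may assume $q_t(x,x)\ge q_t(z,x)$. Lemma \ref{l:km} then gives $q_t(\cdot,x)\ge q_t(z,x)$ between $z$ and $x$. Integration against $\rho$ yields \eqref{offd}.

If $D(\xi,x)>1/M$, take $z$ between $\xi$ and $x$ with $D(z,x)=1/M$. By \eqref{offd}, $e^{\Psi(x)}q_r(z,x)\le e^2M$ for all $r>0$. The strong Markov property at the hitting time of $z$ gives $q_t(\xi,x)\le\sup_rq_r(z,x)$, which completes the proof.
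\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hom}]
Under \eqref{hom}, Proposition \ref{p:hom} bounds $\cL^{y,s}$ by an integrable function, uniformly for $y\in K^n$. The proof of Theorem \ref{t:main} then applies.

For the converse, choose $\alpha'\in(0,\alpha)$ with $\alpha'(n-1)>\alpha r$. For $0\le\ell\le1$ let
\[
a_\ell(x)=\big(\ell+\min_i|x-y_i|\big)^{\alpha'},\qquad b=0 .
\]
For $\ell>0$ we have $m_{a_\ell}=\ell^{\alpha'}$ and $[a_\ell]_\alpha\le\ell^{\alpha'-\alpha}$, so $R\le C\ell^{-\alpha}$. Also $\int\rho\le\int1/a_0<\infty$. By symmetry and Lemma \ref{l:km}, $q_t(\xi,x)$ is at least the smaller of the suprema of $q_t(\xi,\cdot)$ over $(0,x)$ and over $(x,1)$. Writing $X^\ell$ for the diffusion, we get
\begin{equation}\label{low}
q_t(\xi,x)\ge c\min\big\{\PP_\xi(X^\ell_t\in(0,x)),\ \PP_\xi(X^\ell_t\in(x,1))\big\}.
\end{equation}
Construct all the $X^\ell$ from one absorbed or reflected Brownian motion $\bar W$, by the time change inverse to $t\mapsto\int_0^t1/a_\ell(\bar W)$. As $\ell\downarrow0$ these clocks increase to the clock for $\ell=0$. That clock is finite by the occupation time formula, and it is continuous, strictly increasing and unbounded. So $X_t^\ell\to X_t^0$ almost surely. The limit is a regular diffusion in $(0,1)$ with speed measure proportional to $dx/a_0$, and its transition density is positive \cite[Section 4.11]{IM}. By Fatou's lemma, the right side of \eqref{low} stays bounded away from zero as $\ell\to0$.

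Since $\rho(y_i)=\ell^{-\alpha'}$, it follows that $\cL^{y,s}(a_\ell,0)\ge c\ell^{-\alpha'(n-1)}$ for small $\ell$. Give $(a_{2^{-j}},0)$ a prior mass proportional to $2^{-j\alpha'(n-1)}$. Then $\E^{\mu_0}[R^r]<\infty$ and $\cZ(y,s)=\infty$.
\end{proof}

\subsection{Stability and approximation}

Again $\cO=(0,1)$. Here we do use the parametrix series and, as in \cite{CDK}, the method of images. We apply them only over short times, and with complex coefficients.

\begin{prop}\label{p:root}
There are $r_1=r_1(\alpha,n)$ and $C=C(\alpha,s,T)$ such that for all $u,u'\in\Lambda_\alpha$ and $y\in(0,1)^n$,
\[
\Big|\sqrt{\cL^{y,s}(u)}-\sqrt{\cL^{y,s}(u')}\Big|\le C\big(R(u)+R(u')\big)^{r_1}\|u-u'\|_* .
\]
\end{prop}

\begin{proof}
Let $r=R(u)+R(u')$. We write $P_1,P_2,\dots$ for quantities $Cr^k\geq1$ with $k$ depending only on $\alpha$ and $n$. Let $(a,b)$ lie on the segment from $u$ to $u'$, so that $m_a\ge1/r$ and $\|a\|_{0,\alpha},\|b\|_{0,\alpha}\le r$. Put
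\[
(\dot a,\dot b)=\frac{u'-u}{\|u'-u\|_*},\qquad(a_\zeta,b_\zeta)=(a,b)+\zeta(\dot a,\dot b),\qquad F(\zeta)=\cL^{y,s}(a_\zeta,b_\zeta).
\]
We will extend $F$ holomorphically to a disc $|\zeta|<1/P_3$ on which $|F|\le P_4$. As $F>0$ for real $\zeta$, Lemma \ref{l:glaeser} then gives $|(\sqrt F)'(0)|\le\frac32P_3\sqrt{P_4}$. Integrating along the segment proves the proposition.

Extend $a_\zeta$ evenly and $b_\zeta$ oddly to $2$-periodic functions on $\R$, with $b_\zeta=0$ at the integers. For complex $\zeta$ with $|\zeta|<\epsilon\le1/(2r)$, and $\sigma=t-\tau\le1$, define
\begin{gather*}
v=\int_\tau^ta_\zeta(x,t')\,dt',\qquad Z(x,t;\xi,\tau)=(2\pi v)^{-1/2}e^{-(x-\xi)^2/(2v)},\\
\mathcal K(x,t;\xi,\tau)=\tfrac12\big(a_\zeta(\xi,\tau)-a_\zeta(x,\tau)\big)\partial_\xi^2Z+b_\zeta(\xi,\tau)\partial_\xi Z .
\end{gather*}
We have $\operatorname{Re}v\ge\sigma/(2r)$ and $|v|\le2r\sigma$, so $\operatorname{Re}(1/v)\ge1/(8r^3\sigma)$. Let $G_\sigma$ now be the $N(0,16r^3\sigma)$ density. For $j=0,1,2$,
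\[
\big(1+|x-\xi|/\sqrt\sigma\big)|\partial_\xi^jZ|\le P_1\sigma^{-j/2}G_\sigma(x-\xi).
\]
By subadditivity, $\omega_f(z)\le(1+z/\sqrt\sigma)\,\omega_f(\sqrt\sigma)$. Therefore
\[
|\mathcal K|\le k(\sigma)G_\sigma(x-\xi),\qquad k(\sigma)=P_2\Big(\sigma^{\alpha/2-1}+\epsilon\,\frac{\omega_{\dot a}(\sqrt\sigma)}\sigma\Big).
\]
Now $\int_0^\epsilon k\le P_2(2\epsilon^{\alpha/2}/\alpha+2\epsilon)$. We fix $\epsilon$, with $1/\epsilon$ polynomial in $r$, so that this is at most $1/2$. For $\sigma\le\epsilon$ let $Z_0=Z$ and
\[
Z_{j+1}(x,t;\xi,\tau)=\int_\tau^t\int_\R\mathcal K(x,t;z,t')Z_j(z,t';\xi,\tau)\,dz\,dt' .
\]
The semigroup property of $G$ gives $|Z_j|\le2^{-j}P_1G_\sigma(x-\xi)$. Thus $\Gamma_\zeta=\sum_jZ_j$ is holomorphic in $\zeta$, continuous in $(x,\xi)$, and bounded by $2P_1G_\sigma(x-\xi)$. For real $\zeta$ this series is the transition density on $\R$. This is \cite[Proposition 1]{KKM}, which holds under the assumptions stated before \eqref{gauss}.

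The extended diffusion is invariant in law under reflection in each integer. Folding it onto $[0,1]$ gives the reflected process, and the reflection principle gives the absorbed one. So for real $\zeta$ the density on $(0,1)$ is
\[
p_\zeta(x,t;\xi,\tau)=\sum_{j\in\mathbb Z}\big(\Gamma_\zeta(2j+x,t;\xi,\tau)\pm\Gamma_\zeta(2j-x,t;\xi,\tau)\big),
\]
with the plus sign for reflection. We use this formula for complex $\zeta$ too. Schwarz's lemma gives $|\Gamma_\zeta-\Gamma_0|\le4P_1G_\sigma|\zeta|/\epsilon$, and $\int_0^1p_0\,dx\le1$. Hence
\[
|p_\zeta|\le CP_1\sigma^{-1/2},\qquad\int_0^1|p_\zeta|\,dx\le1+4P_1|\zeta|/\epsilon .
\]
Cut $[s_i,s_{i+1}]$ into $j_0=\lceil T/\epsilon\rceil$ equal parts and compose the kernels $p_\zeta$. This extends the $i$th factor of $F$ holomorphically. We estimate the last kernel by the first bound above and the others by the second. For $|\zeta|<\epsilon/(4P_1j_0)$, the composition is at most
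\[
(1+1/j_0)^{j_0}\,CP_1\sqrt{j_0/\Delta}.
\]
Since $j_0$ is polynomially bounded in $r$, this gives the required extension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stab}]
Take $r_0=\max(2r_1+2,(n-1)/\alpha)$, so that Theorem \ref{t:main} applies. Under \eqref{appr}, Proposition \ref{p:root} bounds the $L^2(\mu_0)$ distance between $\sqrt{\cL^{y,s}(u)}$ and $\sqrt{\cL^{y,s}(u_k)}$ by $C\psi(k)$. In particular $\cL^{y,s}(u_k)$, which is positive, is integrable. Part (ii) follows from \eqref{norm}.

For (i), we turn a change of data into a change of coefficients. We may assume that $\eta=|y-y'|$ is small. Take $\chi\in C_c^\infty(0,1)$ equal to one near $K$, and let $\varphi$ be the Lagrange polynomial with $\varphi(s_i)=y_i-y_i'$. Put $\Theta(x,t)=x+\chi(x)\varphi(t)$. This differs from $x$ by $O(\eta)$ in $C^3$, and each $\Theta(\cdot,t)$ is a diffeomorphism of $[0,1]$ equal to the identity near the endpoints. By It\^o's formula, $\Theta(X_t,t)$ is a diffusion with the same boundary behaviour and with coefficients $\tilde u=(\tilde a,\tilde b)$, where
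\[
\tilde a(\Theta,t)=a\,(\partial_x\Theta)^2,\qquad\tilde b(\Theta,t)=\partial_t\Theta+\cA\Theta .
\]
At $(y_i',s_i)$ we have $\Theta=y_i$ and $\partial_x\Theta=1$. Hence $\cL^{y',s}(u)=\cL^{y,s}(\tilde u)$. Moreover
\[
R(\tilde u)\le CR(u),\quad\|\tilde u-u\|_\infty\le CR(u)\eta^\alpha,\quad\omega_{\tilde a-a}(z)\le CR(u)(z\wedge\eta)^\alpha .
\]
Thus $\|\tilde u-u\|_*\le CR(u)\eta^\alpha\log(2+1/\eta)$. We conclude by Proposition \ref{p:root} and \eqref{norm}, since the continuous positive function $\cZ(\cdot,s)$ is bounded below on $K^n$.
\end{proof}

\subsection{Application to the BD process}

\begin{proof}[Proof of Proposition \ref{p:bd}]
In (i) we have $m_a>0$ and $a(x)\ge\gamma x/N$. So \eqref{hom} holds, and Theorem \ref{t:hom} applies.

In (ii) we may assume $\epsilon<1\wedge(\theta-\frac12)$, and we choose $\alpha\in(0,\epsilon)$. For $r\geq2$, the Marcinkiewicz--Zygmund inequality bounds the $L^r$ norm of $\sum c_i\eta_i$ by $C_r(\sum c_i^2)^{1/2}$. Also $|f_i|\le C$ and $|f_i(x)-f_i(\xi)|\le C(1+i)^\epsilon|x-\xi|^\epsilon$. Kolmogorov's continuity theorem therefore gives, for all $r\ge2$,
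\[
\E\|f\|_{0,\alpha}^r<\infty,\qquad\big(\E\|f-P_kf\|_{0,\alpha}^r\big)^{1/r}\le C_rk^{\frac12-\theta+\epsilon}.
\]
The derivatives $g'$ and $g''$ are bounded, and $g(f)\ge1/(2+\|f\|_\infty)$. Put $M_k=1+\|f\|_{0,\alpha}+\|P_kf\|_{0,\alpha}$. The coefficients $u$ and $u_k$ built from $U$ and $U_k$ then satisfy
\[
R(u)+R(u_k)\le CM_k^2,\qquad\|u-u_k\|_*\le CM_k\|f-P_kf\|_{0,\alpha}.
\]
All moments of $M_k$ are bounded uniformly in $k$. So (i) applies, and by Cauchy--Schwarz \eqref{appr} holds with $\psi(k)=Ck^{1/2-\theta+\epsilon}$. As $g$ is injective, $u_k$ is a measurable function of $u$. Theorem \ref{t:stab} gives the result.
\end{proof}

\appendix
\section{Auxiliary lemmas}

The inequalities in the first lemma are familiar from the study of Fisher information along the heat flow \cite{McKean,Villani}.

\begin{lem}\label{l:fisher}
Let $\phi=e^w$ be smooth on a flat torus, and let $J=\int\phi\sum_{i,j}(\partial_{ij}w)^2$. Then
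\[
\Big(\int\phi|\nabla w|^2\Big)^2\le d\,J\int\phi,\qquad\int\frac{|\nabla^2\phi|^2}\phi\le C_d\,J .
\]
\end{lem}

\begin{proof}
The first inequality follows from $\int\phi|\nabla w|^2=-\int\phi\operatorname{div}\nabla w$ and Cauchy--Schwarz. In the same way,
\[
\int\phi|\nabla w|^4=-\int\phi\operatorname{div}\big(|\nabla w|^2\nabla w\big)\le(\sqrt d+2)\Big(J\int\phi|\nabla w|^4\Big)^{1/2}.
\]
So $\int\phi|\nabla w|^4\le(\sqrt d+2)^2J$. Finally, $\nabla^2\phi=\phi(\nabla^2w+\nabla w\otimes\nabla w)$.
\end{proof}

The next lemma is an instance of the variation diminishing property of scalar diffusions.

\begin{lem}\label{l:km}
For $0<z_1<z_2<z_3<1$ and $x\in(0,1)$, we have $q_t(z_2,x)\ge q_t(z_1,x)\wedge q_t(z_3,x)$.
\end{lem}

\begin{proof}
The theorem of Karlin and McGregor \cite{KM} states that for a Feller process on an interval with continuous paths, $\det[\PP_{z_i}(X_t\in E_j)]\ge0$ whenever the points $z_i$ and the sets $E_j$ are in increasing order. Split $[0,1]$ into consecutive intervals $E_1,E_2,E_3$ with $E_2=[x-\eta,x+\eta]$. Let $l_i,c_i,r_i$ be their probabilities starting from $z_i$, so that $l_i+c_i+r_i=1$. Determinants of order two show that $l_i$ is nonincreasing and $r_i$ is nondecreasing in $i$. The determinant of order three gives
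\[
c_2(l_1-l_3)\ge c_1(l_2-l_3)+c_3(l_1-l_2).
\]
If $l_1>l_3$, it follows that $c_2\ge c_1\wedge c_3$. If $l_1=l_3$, then $c_i$ is nonincreasing and the same holds. Divide by $2\eta\rho(x)$ and let $\eta\to0$.
\end{proof}

The last lemma is a form of Glaeser's inequality \cite{Glaeser}.

\begin{lem}\label{l:glaeser}
Let $F$ be holomorphic for $|\zeta|<\epsilon$, with $|F|\le M$, and positive for real $\zeta$. Then $|F'(0)|\le3\sqrt{MF(0)}/\epsilon$.
\end{lem}

\begin{proof}
By Cauchy's estimates, $0\le F(0)+F'(0)\zeta+2M\zeta^2/\epsilon^2$ for real $\zeta$ with $|\zeta|\le\epsilon/2$. Take $\zeta=\pm\frac\epsilon2\sqrt{F(0)/M}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCK} M. T. Barlow, T. Coulhon and T. Kumagai. Characterization of sub-Gaussian heat kernel estimates on strongly recurrent graphs. \emph{Comm. Pure Appl. Math.} 58, 2005.
\bibitem{CM} M. Choulli and G. Metafune. Two-sided Gaussian bounds for fundamental solutions of non-divergence form parabolic operators with H\"older continuous coefficients. arXiv:1908.11054.
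\bibitem{CDK} J.-C. Croix, M. Dashti and I. Z. Kiss. Nonparametric Bayesian inference of discretely observed diffusions. arXiv:2004.04636.
\bibitem{DKL} H. Dong, S. Kim and S. Lee. Estimates for fundamental solutions of parabolic equations in non-divergence form. \emph{J. Differential Equations} 340, 2022.
\bibitem{FK} E. B. Fabes and C. E. Kenig. Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Math. J.} 48, 1981.
\bibitem{Friedman} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{GW} M. Giordano and S. Wang. Statistical algorithms for low-frequency diffusion data: a PDE approach. arXiv:2405.01372.
\bibitem{Glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 1963.
\bibitem{GHR} E. Gobet, M. Hoffmann and M. Rei\ss. Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32, 2004.
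\bibitem{IM} K. It\^o and H. P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.
\bibitem{KM} S. Karlin and J. McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9, 1959.
\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KKM} V. Konakov, A. Kozhina and S. Menozzi. Stability of densities for perturbed diffusions and Markov chains. \emph{ESAIM Probab. Stat.} 21, 2017. arXiv:1506.08758.
\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{KP} N. V. Krylov and E. Priola. Poisson stochastic process and basic Schauder and Sobolev estimates in the theory of parabolic equations. arXiv:1607.00957.
\bibitem{Latz} J. Latz. On the well-posedness of Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.
\bibitem{McKean} H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. \emph{Arch. Ration. Mech. Anal.} 21, 1966.
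\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 2021. arXiv:2006.07158.
\bibitem{Nickl} R. Nickl. Consistent inference for diffusions from low frequency measurements. \emph{Ann. Statist.} 52, 2024.
\bibitem{NS} R. Nickl and J. S\"ohl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. \emph{Ann. Statist.} 45, 2017.
\bibitem{QZ} Z. Qian and W. Zheng. Sharp bounds for transition probability densities of a class of diffusions. \emph{C. R. Acad. Sci. Paris, Ser. I} 335, 2002.
\bibitem{SV71} D. W. Stroock and S. R. S. Varadhan. Diffusion processes with boundary conditions. \emph{Comm. Pure Appl. Math.} 24, 1971.
\bibitem{SV79} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
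\bibitem{Stuart} A. M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19, 2010.
\bibitem{Villani} C. Villani. A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory} 46, 2000.
\end{thebibliography}

\end{document}
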